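# Nearest neighbor ratio imputation with heavy-tailed unit sizes: a sharp normality condition and inference beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Business surveys often fill in missing detail items by nearest neighbor ratio imputation. The limit theory for this method assumes a compactly supported size variable, although business sizes are heavy-tailed. In this article, we allow an arbitrary size density, a ratio function of finite quadratic variation, certainty strata and non-negligible sampling fractions. We obtain the asymptotic variance in closed form, and a necessary and sufficient condition for the normal limit with that variance. For Pareto sizes of index $1<\alpha<2$ sampled proportionally to size, normality holds exactly when $n=o(N^{2-2/\alpha})$, although the complete-data estimator is normal on both sides of this threshold. We find the non-Gaussian limit at and beyond the threshold, and give a single confidence interval that is valid in all three regimes.

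*Keywords:* Certainty stratum, Hot deck imputation, Non-response, Regular variation.

## 1 Introduction

Business surveys ask each unit for a total, such as its expenses, and for a breakdown of that total into details. When the details are missing, nearest neighbor ratio imputation (NNRI) takes the proportions reported by the respondent closest in size and applies them to the total of the nonrespondent. The populations concerned are very skewed; firm sizes in the United States roughly follow a power law with index near one (Axtell, 2001). Designs deal with this by selecting the largest units with certainty. Those units then cause no sampling error, but they can still fail to respond.

Gao, Thompson, Yang and Kim (2022, Theorem 1) state a normal limit for the NNRI estimator of a total. They assume a Lipschitz ratio function, weights of a common order, and a smooth size density bounded away from zero on a compact interval. Their variance is left as a limit of expectations. They point out that compact support is doubtful for some of their industries, and they observe undercoverage in their most skewed simulated population.

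Limit theory for nearest neighbor imputation in surveys goes back to Chen and Shao (2000), Shao and Wang (2008) and Yang and Kim (2019); Liu, Li and Wu (2026) treat mass imputation on compact supports. For independent, equally weighted data, Abadie and Imbens (2006) computed the variance of matching on a scalar. Chen and Han (2026), building on Devroye et al. (2017), proved a normal limit with explicit variance for compact supports, continuous densities and Lipschitz regressions. Holzmann and Meister (2024) give mean squared error rates under Hölder conditions, and Viel (2026) extends such rates to unbounded supports under finite second moments. Chen, Kiesel and Woody (2026) study dominating units in randomized experiments. To our knowledge, no earlier result locates the point at which an imputed survey total ceases to be normal, or gives its law past that point.

This paper does both. Theorem 1 gives a closed-form variance and an exact condition for the corresponding normal limit. It needs no regularity of the size density, and it allows ratio functions with jumps or with the critical Hölder exponent $1/2$. Theorem 2 gives the limit law for power-law sizes. Theorem 3 gives confidence intervals that require no knowledge of the regime. We impose one condition on the entropy of the design that Gao et al. do not. Some such condition is needed, because their assumptions alone admit a non-normal limit (Example 2).

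Section 2 sets out the framework and the limit theorems, and Section 3 treats variance estimation and confidence intervals. Section 4 shows that the entropy and smoothness conditions are sharp. Section 5 concludes. Proofs are in the Supporting Information.

## 2 Basic Setup

### 2.1 Notation and assumptions

Let $(x_i,z_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $(x,z,y,\delta)$, whose law does not depend on $N$. Here $x>0$ is the size, $z$ holds any other design variables, and $\delta$ is the response indicator. The scalar $y$ is a detail item or a linear combination of detail items, so joint limits follow by the Cramér–Wold device. The target is $T_y=\sum_{i=1}^Ny_i$.

Put $R_i=y_i/x_i$ and $\mathcal X_N=\sigma(x_i,z_i:i\le N)$. The sample $S$ has indicators $I_i$ and weights $w_i=1/P(I_i=1\mid\mathcal X_N)$. Limits are taken as $N\to\infty$.

**Assumption 1 (Ignorability and positivity).** Given $(x_i,z_i)$, the variables $R_i$ and $\delta_i$ are independent, $R_i$ has law $Q_{x_i}$, and $\delta_i=1$ with probability $\pi(x_i)\ge\epsilon>0$. Given $\mathcal X_N$, the sample is independent of $(y_i,\delta_i)_{i\le N}$.

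Let $R(x)$ and $\sigma^2(x)$ be the mean and variance of $Q_x$. Write $m_i=x_iR(x_i)$, $u_i=R_i-R(x_i)$, $\sigma_i=\sigma(x_i)$ and
$$D_N=n^{1/2}N^{-1}\sum_{i=1}^N(I_iw_i-1)m_i,$$
where $n$ is the nominal sample size defined next. Let $H_N$ be the Kullback–Leibler divergence, given $\mathcal X_N$, of the design from Poisson sampling with the same inclusion probabilities. It is the amount by which the entropy of the design falls short of that of Poisson sampling.

**Assumption 2 (Design).** There are functions $p_N=p_N(x,z)\in(0,1]$ such that, with $f_N=Ep_N$ and $n=Nf_N$, the following hold.

(i) $n\to\infty$, $f_N\to f\in[0,1]$ and $\max_i|w_ip_N(x_i,z_i)-1|=o_p(1)$. Also $p_N/f_N\to q=q(x,z)$ almost surely, where $q>0$ and $Eq=1$.

(ii) There are cutoffs $t_N$ such that units with $x>t_N$ have $p_N=w=1$, and the variables $f_Nx^21\{x\le t_N\}/p_N$ are uniformly integrable. One of two cases holds.

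- (A) $t_N\to\infty$, the value $\infty$ being allowed, and $P(x>\eta N/\sqrt n\mid x>t_N)\to0$ for each $\eta>0$. This probability is read as zero if $P(x>t_N)=0$.
- (B) $t_N=t$ is constant, $P(x\le t)>0$, and $x$ is unbounded.

(iii) $H_N=o_p(n)$.

(iv) The law of $D_N$ given $\mathcal X_N$ converges weakly in probability to $\mathcal N(0,V^m)$, for some $V^m\ge0$.

Part (iv) is the usual complete-data central limit theorem. Part (ii) places no moment condition on the units above the cutoff. In case (B) we have $f>0$, and any larger constant is also a valid cutoff.

**Example 1.** The divergence from a Poisson design is smallest when the inclusion probabilities agree. Hence a design obtained by conditioning any Poisson design on an event $A$ has $H_N\le-\log P(A)$. A sum of independent indicators with integer mean $k\ge1$ has mode $k$ (Darroch, 1964), so it equals $k$ with probability at least a constant times $k^{-1/2}$. Part (iii) therefore holds for Poisson sampling, rejective sampling, and stratified simple random sampling with $o(n)$ strata. The following designs satisfy all of Assumption 2, with (iv) supplied by Hájek (1960) or by Lindeberg's theorem.

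(a) Simple random sampling, if $Ex^2<\infty$. Take $t_N=\infty$.

(b) Stratified simple random sampling with finitely many fixed strata, fixed positive sampling rates, and certainty selection above a fixed size. No tail condition is needed.

(c) Poisson sampling with $p_N=\min(1,\lambda_Nx)$, where $\lambda_N\to0$ and $N\lambda_N\to\infty$, if $P(x>v)$ is regularly varying with index $-\alpha<-1$. Here $f=0$, $q=x/Ex$ and $t_N=1/\lambda_N\asymp N/n$. The variables in (ii) are at most $xEx$.

For an interval $J$, let $[R]_J^2$ be the supremum of $\sum_k\{R(v_k)-R(v_{k-1})\}^2$ over finite increasing sequences in $J$.

**Assumption 3.** (i) $x$ has a Lebesgue density. (ii) The laws $Q_x$, $x>0$, are uniformly square integrable. (iii) $[R]_{(0,\infty)}<\infty$.

Part (ii) is automatic for detail items, because $0\le R_i\le1$. Part (iii) holds for functions of bounded variation. It also holds for functions that are Hölder of order $1/2$ on a compact interval and are extended by constants.

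### 2.2 Nearest neighbor ratio imputation estimator

For $j\in S$, let $j(1)$ be the sampled respondent closest to $j$ in size, so that $j(1)=j$ if $\delta_j=1$. Ties have probability zero. The estimator and its normalized error are
$$\widehat T_{y,I}=\sum_{j\in S}w_jx_jR_{j(1)},\qquad \Delta_N=n^{1/2}N^{-1}(\widehat T_{y,I}-T_y).$$
For $i=1,\dots,N$, define
$$c_i=f_N\Big(\sum_{j\in S:\,j(1)=i}w_jx_j-x_i\Big),\qquad \Lambda_N^2=\frac n{N^2}\sum_{j:\,x_j>t_N}(1-\delta_j)x_j^2 .$$
The observable quantity $\Lambda_N$ measures the nonresponse above the cutoff. Our first result extends the linearization of Gao et al. to this setting.

**Lemma 1.** *Under Assumptions 1–3,*
$$\Delta_N=D_N+n^{-1/2}\sum_{i=1}^Nc_iu_i+o_p(1+\Lambda_N)=O_p(1+\Lambda_N).$$

The limit law is decided by the following condition, which involves the design only through $n$:
$$\begin{cases}E\{(1-\delta)x^2\}<\infty&\text{if }f>0,\\ N\,E\{(1-\delta)\min(1,nx^2/N^2)\}\to0&\text{if }f=0.\end{cases}\tag{L}$$

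**Theorem 1.** *Let Assumptions 1–3 hold. Put $\bar q(x)=E(q\mid x)$ and $V_y=V^m+V^e$, where*
$$V^e=E\Big[x^2\sigma^2(x)\Big\{\frac1q-f+\frac{h(x)}{\bar q(x)}\Big\}\Big],\qquad h(x)=\frac{\{1-\pi(x)\}\{3+\pi(x)\}}{2\pi(x)}.\tag{1}$$

*(a) If (L) holds, then $V_y<\infty$ and $\Delta_N\to\mathcal N(0,V_y)$ in distribution.*

*(b) Suppose that (L) fails and $\liminf_{x\to\infty}\sigma(x)>0$. If $f>0$, then $\Delta_N$ is not bounded in probability. If $f=0$, then $V_y<\infty$, but $\Delta_N$ does not converge in distribution to $\mathcal N(0,V_y)$.*

Condition (L) holds whenever $Ex^2<\infty$, and so for every lognormal population. It also holds under full response, however heavy the tail. The term containing $h$ in (1) is the exact cost of imputation. For equal weights, $1+h=(3-\pi^2)/(2\pi)$ is the factor found by Abadie and Imbens (2006, Theorem 5).

The term $\Lambda_N$ in Lemma 1 is not a defect of NNRI. If $\sigma$ is bounded away from zero above the cutoff, then every estimator has normalized error at least $\tau\Lambda_N$ with probability at least $\tau$, for a constant $\tau>0$; see (S.3).

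To describe the non-Gaussian limit, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Give the unit of size $\Gamma_j^{-1/\alpha}$ independent marks $\tilde\delta_j\sim\text{Bernoulli}(\pi_\infty)$ and $\tilde R_j\sim Q_\infty$. The error made by NNRI in this infinite population is
$$W_\infty=\sum_{j\ge1}(1-\tilde\delta_j)\Gamma_j^{-1/\alpha}(\tilde R_{j(1)}-\tilde R_j).\tag{2}$$
This resembles the series of LePage, Woodroofe and Zinn (1981), except that the donors link its terms.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $P(x>v)$ be regularly varying with index $-\alpha$, where $0<\alpha<2$. Suppose that, as $x\to\infty$, $\pi(x)\to\pi_\infty<1$ and $Q_x$ converges weakly to a nondegenerate law $Q_\infty$. Choose $\xi_N$ with $NP(x>\xi_N)\to1$, and put $\gamma_N=n^{1/2}\xi_N/N$. Then the series (2) converges in probability, $EW_\infty^2=\infty$, and the following limits hold in distribution.*

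*(a) If $\gamma_N\to\gamma\in[0,\infty)$, then $\Delta_N\to V_y^{1/2}Z+\gamma W_\infty$, where $Z$ is standard normal and independent of $W_\infty$.*

*(b) If $\gamma_N\to\infty$, then $(\widehat T_{y,I}-T_y)/\xi_N\to W_\infty$.*

By convergence of types along subsequences, some deterministic normalization gives a nondegenerate normal limit if and only if $\gamma_N\to0$. For a Pareto tail in Example 1(c), this reads
$$n=o(N^{2-2/\alpha}).$$
When $\alpha=3/2$, for instance, normality is lost once $n$ reaches the order $N^{2/3}$, while the sampling fraction is still negligible.

## 3 Variance Estimation

Beyond this threshold a normal approximation is not available, so we estimate the whole law of the error. We hold the donor weights fixed, as Otsu and Rai (2017) and Yang and Kim (2019) do, and resample residuals locally, as Shi (1991) does.

### 3.1 Estimation of $m_i$

Order the sampled respondents by size and cut them into consecutive blocks of between $k$ and $2k$ respondents, where $k\to\infty$ and $k/n\to0$. Attach each sampled unit to the block of its donor. Let $\widehat Q_i$ be the empirical law of the reported ratios in the block of unit $i$, with mean $\widehat R_i$ and variance $\widehat\sigma_i^2$. Put $\widehat m_i=x_i\widehat R_i$.

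### 3.2 Estimation of $V^m$

Let $\widehat V(v)=\sum_{i,j\in S}\Omega_{ij}v_iv_j$ be a complete-data variance estimator, and put $\widehat V^m=\widehat V(\widehat m)$.

**Assumption 4.** (i) The map $x\mapsto Q_x$ has one-sided weak limits at every point of $[0,\infty]$. (ii) $\widehat V(m)\to V^m$ in probability, and $0\le\widehat V(v)\le CnN^{-2}\sum_{i\in S}w_i(w_i-1)v_i^2$ for all $v$ and a constant $C$.

The standard estimators for the designs (a)–(c) of Example 1 satisfy (ii) with $C=2$.

### 3.3 Estimation of $V^e$ and confidence intervals

Define
$$\widehat v=\widehat V^m+\frac n{N^2}\sum_{i\in S}(w_i-1)x_i^2\widehat\sigma_i^2,\qquad \widehat V_y=\widehat v+\frac1n\sum_{i\in S}c_i^2\widehat\sigma_i^2 .$$
Draw $Z\sim\mathcal N(0,1)$ and $R_i^*\sim\widehat Q_i$ independently, and put
$$\Delta_N^*=\widehat v^{1/2}Z+n^{-1/2}\sum_{i\in S}c_i(R_i^*-\widehat R_i).$$
Let $\zeta_\beta$ be the $\beta$-quantile of $\Delta_N^*$ given the data.

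**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) The bounded Lipschitz distance between the law of $\Delta_N^*/(1+\Lambda_N)$ given the data and the law of $\Delta_N/(1+\Lambda_N)$ given $(x_i,z_i,\delta_i)_{i\le N}$ tends to zero in probability.*

*(b) Under (L), $\widehat V_y\to V_y$ in probability.*

*(c) Suppose that either (L) holds and $V_y>0$, or the tail conditions of Theorem 2 hold, with any behavior of $\gamma_N$. Then, for $0<\beta<1$,*
$$P\big(\widehat T_{y,I}-Nn^{-1/2}\zeta_{1-\beta/2}\le T_y\le\widehat T_{y,I}-Nn^{-1/2}\zeta_{\beta/2}\big)\to1-\beta .$$

The interval uses none of $\alpha$, $\pi$ and $t_N$, and the nominal size $n$ cancels from it.

## 4 Sharpness of the Assumptions

**Example 2 (The order $o_p(n)$ for $H_N$ cannot be relaxed to $O(n)$).** Let $x$ be uniform on $(1,3)$, let $y=x/2\pm1/2$ with an independent fair sign, and let $z$ be an independent fair label in $\{0,1\}$. Let $\pi=1$ on $(1,2]$ and $\pi=1/2$ on $(2,3)$. Take $n\sim\sqrt N$, a multiple of four.

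Select one label by a fair coin. Among the units with that label, draw simple random samples from the two size intervals. Their sizes are $(n/4,3n/4)$ for label 0 and $(3n/4,n/4)$ for label 1. Then $H_N\le3n$ with probability tending to one, and all other hypotheses of Theorem 1(a) hold. The normalized complete-data error is asymptotically $\mathcal N(0,13/36)$ given the population. Nevertheless,
$$\Delta_N\to\tfrac12\mathcal N(0,73/144)+\tfrac12\mathcal N(0,115/144).$$

This example meets Assumptions 1–3 of Gao et al., so their Theorem 1 needs a further condition. In their compact, Lipschitz, bounded-weight setting, our Assumptions 1, 2(iv) and 3 suffice for an arbitrary design if $n^{-1}\sum_ic_i^2\sigma_i^2$ converges in probability to a constant. This is shown in Section S.5.

**Example 3 (The exponent 2 in Assumption 3(iii) cannot be raised).** For each $p>2$ there is a census, with sizes in $[1,2]$, for which $\Delta_N\to-\infty$ in probability. Its ratio function is Hölder of order $1/p$, and so has finite $p$-variation. All hypotheses of Theorem 1(a) other than Assumption 3(iii) hold.

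## 5 Concluding remarks

For the designs considered here, compact support and smoothness of the size density play no part in the normality of NNRI. What matters is the size of the largest nonrespondents relative to the sampling error. A larger sample reduces the sampling error and leaves those nonrespondents unchanged, so it can move the estimator away from normality.

The results are asymptotic, and we have not studied finite-sample performance. They require an ignorable design and a scalar size with a density. Formula (1) is not claimed for low-entropy designs such as ordered systematic sampling. Sizes with infinite mean are covered only when $f>0$.

---

# Supporting Information

Throughout, $C$ is a constant that may change from line to line, $\|\cdot\|$ is the Euclidean norm, and $t=\lim t_N$. Let $\mathcal G_N=\sigma(x_i,z_i,I_i,\delta_i:i\le N)$. Given $\mathcal G_N$, the $u_i$ are independent, centered and uniformly square integrable. The functions $R$ and $\sigma$ are bounded, and $|S|=O_p(n)$. Assumption 2(ii) gives
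$$\lim_{K\to\infty}\sup_NE\big[f_Nx^21\{K<x\le t_N\}\big]=0.\tag{S.1}$$

Assumption 3(iii) implies that $R$ has at most countably many discontinuities. It also implies $[R]_{(K,\infty)}\to0$ as $K\to\infty$. Otherwise we could concatenate arbitrarily many finite sequences whose sums of squared increments all exceed a fixed positive number.

## S.1 Proof of Lemma 1

Consider a finite set of units with distinct sizes and given response indicators. The *cell* $C_i$ of a respondent $i$ is $\{j:j(1)=i\}$. For other units put $C_i=\emptyset$. The cells occupy disjoint intervals. For a vector $v$, put
$$b_i(v)=\sum_{j\in C_i}v_j,\qquad B_i(v)=\sum_{j\in C_i}v_j\{R(x_i)-R(x_j)\},\qquad B(v)=\sum_iB_i(v).$$
For the sample, take $a_j=f_Nw_jx_j$. Then $c_i=b_i(a)-f_Nx_i$. If some sampled unit responds, then
$$\Delta_N=D_N+n^{-1/2}\sum_{i=1}^Nc_iu_i+n^{-1/2}B(a).\tag{S.2}$$

**Lemma S.1.** *(i) If the cells indexed by a set $A$ lie in an interval $J$, then*
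$$\Big|\sum_{i\in A}B_i(v)\Big|\le[R]_J\Big\{\sum_{i\in A}b_i(|v|)^2\Big\}^{1/2}.$$
*Now fix the sizes and a vector $v\ge0$, and let the $\delta_j$ be independent with $P(\delta_j=1)\ge\epsilon$.*

*(ii) For $r\ge1$, $E\sum_ib_i(v)^r\le C_{r,\epsilon}\sum_jv_j^r$.*

*(iii) With $v_j^0=(1-\delta_j)v_j$ and $0/0=0$, we have $E\{\|b(v^0)\|^2/\|v^0\|^2\}\le C_\epsilon$.*

*Proof.* We have $|B_i(v)|\le b_i(|v|)\max_{j\in C_i}|R(x_i)-R(x_j)|$. These increments of $R$ are over disjoint intervals, so (i) follows from the Cauchy–Schwarz inequality.

Let $M_j$ count unit $j$ together with the units on each side of it, up to the second respondent on that side or to the end of the list. Then $M_j$ bounds the size of the cell containing $j$. It does not depend on $\delta_j$ and is nonincreasing in the other indicators. It is stochastically at most one plus a sum of four geometric variables with parameter $\epsilon$, so its moments are bounded. Hölder's inequality gives $\sum_ib_i(v)^r\le\sum_jM_j^{r-1}v_j^r$, which proves (ii).

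Given $\delta_j=0$, the ratio $v_j^2/\|v^0\|^2$ is nondecreasing in the other indicators. An increasing and a decreasing function of independent variables have nonpositive covariance (Harris, 1960). Hence
$$E\{M_j(v_j^0)^2/\|v^0\|^2\}\le EM_j\;E\{(v_j^0)^2/\|v^0\|^2\}.$$
Summing over $j$ proves (iii). ∎

Call unit $i$ *small* if $x_i\le t_N$ and *large* otherwise. Let $S'$ be the set of small sampled units. Write $b',B',c'$ for $b(a),B(a),c$ when the small units are imputed on their own, and $B'',c''$ for the corresponding quantities for the large units. Set $c'=0$ on large units and $c''=0$ on small units.

**Lemma S.2.** *For bounded measurable $\psi$, the following hold in probability.*

*(a) Both $n^{-1}\sum_ib_i'\psi(x_i)$ and $n^{-1}\sum_{i\in S'}a_i\psi(x_i)$ tend to $E[1\{x\le t\}x\psi(x)]$.*

*(b) $n^{-1}\sum_ib_i'^2\psi(x_i)\to E[1\{x\le t\}x^2\psi(x)\{1/q+h(x)/\bar q(x)\}]$.*

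*(c) $n^{-1/2}B'\to0$.*

*(d) If $A_N\subset S'$ is random and $|A_N|=o_p(n)$, then $n^{-1}\sum_{i\in A_N}(a_i^2+b_i'^2)\to0$.*

*Proof.* All sample cells and norms in this proof refer to $S'$. The second statement in (a) is the first one for $\pi\equiv1$.

*Step 1: reduction to bounded weights.* Let $\mu$ be the finite measure $d\mu=q1\{x\le t\}\,dP$. Put $a_{(N)}=f_Nx1\{x\le t_N\}/p_N$ and $a_\infty=x1\{x\le t\}/q$. Fatou's lemma gives $a_\infty\in L^2(\mu)$. For $0<\eta<1/2$, choose $g=g(x,z)\ge0$ taking finitely many values, with $\int(g-a_\infty)^2d\mu\le\eta^2$. By Scheffé's lemma, $p_N/f_N\to q$ in $L^1$. Together with Assumption 2(ii), this gives
$$E\big[(p_N/f_N)1\{x\le t_N\}(a_{(N)}-g)^2\big]\to\int(a_\infty-g)^2d\mu .$$

On the event $\max_i|w_ip_N(x_i,z_i)-1|\le\eta$, each small unit satisfies
$$w^{-1}(a-g)^2\le4p_N\{(a_{(N)}-g)^2+\eta^2a_{(N)}^2\}.$$
Lemma S.1(ii) and Markov's inequality now give
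$$\limsup_NP\big\{\|a-g\|^2+\|b(|a-g|)\|^2>\eta n\big\}\le C\eta .$$
Lemma S.1(ii) also gives $\sum_ib_i(g)^4=O_p(n)$. Therefore $\sum_{A_N}b_i(g)^2\le|A_N|^{1/2}O_p(n^{1/2})=o_p(n)$, and (d) follows because $\eta$ is arbitrary.

Let $\bar g(x)=E_\mu(g\mid x)$. By the last display, Cauchy–Schwarz and Lemma S.1(i), it remains to prove (a)–(c) with the weights $g$ in place of $a$, and with the limits
$$\int\psi g\,d\mu,\qquad\int\psi(g^2+h\bar g^2)\,d\mu,\qquad0.$$
Indeed, these limits are continuous in $g\in L^2(\mu)$. At $g=a_\infty$ we have $\bar g=x/\bar q$, and they equal the stated limits. Fix $g$ from now on.

*Step 2: coupling with a Poisson process.* Comparison with Poisson sampling is due to Hájek (1960), and Berger (1998) uses divergence to compare designs. The sequential coupling below is that of Marton (1986).

Let $r_i=P(I_i=1\mid I_1,\dots,I_{i-1},\mathcal X_N)$. Using independent uniform variables $U_i$, generate $I_i=1\{U_i\le r_i\}$ and $I_i^0=1\{U_i\le p_N(x_i,z_i)\}$. The divergence of Bernoulli$(r)$ from Bernoulli$(p)$ is at least $(\sqrt r-\sqrt p)^2$, and $E(r_i\mid\mathcal X_N)=w_i^{-1}$. The chain rule for divergence and Cauchy–Schwarz give
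$$\sum_iE\big(|r_i-w_i^{-1}|\mid\mathcal X_N\big)\le2\Big(H_N\sum_iw_i^{-1}\Big)^{1/2}=o_p(n).$$
By Assumption 2(i), $\sum_i|w_i^{-1}-p_N(x_i,z_i)|=o_p(n)$. Hence $\sum_i|I_i-I_i^0|=o_p(n)$.

Under $\mu$, the size has a density $\phi$. Given $x$, the marks $\delta$ and $g$ are independent, with laws Bernoulli$(\pi(x))$ and, say, $\nu_x$. For a new $\eta>0$, choose step functions $\tilde\phi$, $\tilde\pi\in[\epsilon,1]$ and $\tilde\nu_x$ such that
$$\int|\tilde\phi-\phi|\,dx+\int\big(|\tilde\pi-\pi|+\|\tilde\nu_x-\nu_x\|_1\big)\phi\,dx\le\eta .$$
We take them to have finitely many common steps, with $\tilde\phi$ positive on an interval $(0,L]$ and zero beyond it. Let $\Pi$ be the Poisson process with intensity $n\tilde\phi$ and independent marks with laws Bernoulli$(\tilde\pi(x))$ and $\tilde\nu_x$.

Compare $\Pi$ with the process of points $(x_i,\delta_i,g_i)$ of small units with $I_i^0=1$. Their intensity measures differ in total variation by at most $C\eta n+o(n)$. Thin both processes to the minimum of the two measures. What remains are two independent and identically distributed samples from one law. Their sizes are Poisson and binomial with the same mean, which is at most $n$, so they can be nested up to $O_p(\sqrt n)$ points.

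Thus $S'$ and $\Pi$ can be coupled so that they differ in $\ell_N$ points, where $\limsup_NP(\ell_N>\sqrt\eta\,n)\le C\sqrt\eta$.

*Step 3: stability.* Inserting or deleting one point alters at most three cells. So each of $S'$ and $\Pi$ has at most $3\ell_N$ cells that are not cells of the other. In both configurations $\sum_ib_i(g)^4=O_p(n)$, uniformly in $\eta\le1$. Apply Hölder's inequality and Lemma S.1(i) to the unshared cells. On the event $\ell_N\le n$, each of the three normalized statistics then differs between $S'$ and $\Pi$ by at most $(\ell_N/n)^{1/4}O_p(1)$. The proposed limits change by $O(\eta)$ when $(\phi,\pi,\nu)$ is replaced by the step functions. It therefore suffices to prove (a)–(c) for $\Pi$.

*Step 4: the Poisson process.* We use the Mecke formula and the Poincaré inequality (Last and Penrose, 2018, Theorems 4.1 and 18.7). For intensity measure $\lambda$, they state that
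$$E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int EF(\omega,\Pi\cup\{\omega\})\,\lambda(d\omega),$$
$$\operatorname{var}F(\Pi)\le\int E\{F(\Pi\cup\{\omega\})-F(\Pi)\}^2\lambda(d\omega).$$

Insert a point at $x$, and let $M_x$ be its count as in Lemma S.1. For $r=1,2$, the sum $\sum_ib_i(g)^r\psi(x_i)$ changes by at most $CM_x^r$, so its variance is $O(n)$. The sum $B(g)$ changes by at most $CM_x$ times the oscillation of $R$ between the respondents adjacent to $x$. An end of $(0,L]$ replaces a respondent that does not exist. This oscillation is bounded, and it tends to zero in probability at every continuity point of $R$. Dominated convergence gives $\operatorname{var}B(g)=o(n)$.

For the means in (a) and (b), insert a respondent at a point $x$ interior to a step. With probability tending to one, the adjacent respondents lie in that step. Since $M_x$ has bounded moments, the moments of the cell sum converge to their values for a homogeneous process. In that process the cell has length $(E_1+E_2)/(2n\tilde\pi\tilde\phi)$, where $E_1,E_2$ are independent standard exponential variables. The number $\kappa$ of recipients in it is conditionally Poisson with mean $(1-\tilde\pi)(E_1+E_2)/(2\tilde\pi)$. Consequently
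$$\tilde\pi E(1+\kappa)=1,\qquad\tilde\pi E\{\kappa(1+\kappa)\}=2(1-\tilde\pi)+\frac{3(1-\tilde\pi)^2}{2\tilde\pi}=\frac{(1-\tilde\pi)(3+\tilde\pi)}{2\tilde\pi}.$$
The cell sum consists of $1+\kappa$ independent draws from $\tilde\nu_x$. The Mecke formula and dominated convergence now give (a) and (b).

For (c), let $\phi_1=\tilde\pi\tilde\phi$, and let $\phi_0$ be $(1-\tilde\pi)\tilde\phi$ times the mean of $\tilde\nu_x$. Applying the Mecke formula twice gives
$$EB(g)=n^2\iint\phi_0(x)\phi_1(x')\exp\Big\{-n\int_{|v-x|<|x'-x|}\phi_1(v)\,dv\Big\}\{R(x')-R(x)\}\,dx'dx .$$
Let $d(x)$ be the distance from $x$ to the nearest endpoint of a step. On the symmetric set where $|x-x'|<\min\{d(x),d(x')\}$, the integrand is antisymmetric and integrates to zero. Elsewhere $|x-x'|\ge d(x)/2$. The probability that the donor of $x$ is that far away is $e^{-n\phi_1(x)d(x)}$. Hence
$$|EB(g)|\le Cn\int_0^Le^{-n\phi_1(x)d(x)}dx=O(1),$$
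which proves (c). ∎

Let $V_t^e$ be (1) with the factor $1\{x\le t\}$ inserted, and put $V_t=V^m+V_t^e$. This is finite by Step 1. Define
$$G_N=D_N+n^{-1/2}\sum_ic_i'u_i,\qquad W_N=n^{-1/2}\sum_ic_i''u_i .$$
Let $\mathcal H_N$ be generated by $(x_i,z_i,\delta_i)_{i\le N}$ and the ratios of the large units. All large units are sampled, so $W_N$ and $\Lambda_N$ are $\mathcal H_N$-measurable.

**Lemma S.3.** *(a) $E\{\|c''\|^2/(n\Lambda_N^2)\}\le C$ and $E(W_N^2/\Lambda_N^2)\le C$, where $C$ does not depend on the cutoff.*

*(b) $\|c'\|=O_p(\sqrt n)$, $\max_i|c_i'|=o_p(\sqrt n)$, and $n^{-1}\sum_ic_i'^2\sigma_i^2\to V_t^e$ in probability. The law of $G_N$ given $\mathcal H_N$ converges weakly in probability to $\mathcal N(0,V_t)$.*

*(c) $\|c-c'-c''\|=o_p(\sqrt n)$ and $n^{-1/2}B(a)=o_p(1+\Lambda_N)$. Hence*
$$\Delta_N=G_N+W_N+o_p(1+\Lambda_N).$$

*Proof.* (a) On the large units, put $a_j^0=(1-\delta_j)f_Nx_j$. Then $\|a^0\|^2=n\Lambda_N^2$ and $\|c''\|^2=\|b(a^0)\|^2+\|a^0\|^2$. Apply Lemma S.1(iii), and note that $E(W_N^2\mid\mathcal G_N)\le C\|c''\|^2/n$.

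(b) Expand $c_i'^2=b_i'^2-2f_Nx_ib_i'+f_N^2x_i^2$, multiply by $\sigma_i^2/n$, and sum over the small units. Lemma S.2(b) handles the first term. The third tends to $E[fx^2\sigma^2(x)1\{x\le t\}]$, by the law of large numbers and (S.1). The second tends to $-2$ times the same value. To see this, use Lemma S.2(a) with $\psi=x\sigma^2(x)1\{x\le K\}$, and bound the remainder by Cauchy–Schwarz and (S.1). The total is $V_t^e$.

The same argument with $\sigma$ replaced by one bounds $\|c'\|$. Lemma S.2(d) for a single index, together with (S.1), bounds the maximum.

Lindeberg's theorem, applied given $\mathcal G_N$ and the ratios of the large units, now yields
$$E(e^{\mathrm i\theta G_N}\mid\mathcal H_N)=e^{-\theta^2V_t^e/2}E(e^{\mathrm i\theta D_N}\mid\mathcal H_N)+o_p(1).$$
By Assumption 1, the conditioning on the right may be replaced by $\mathcal X_N$. Assumption 2(iv) completes (b).

(c) By Lemma S.2(a), $S'$ contains a respondent with probability tending to one. Pooled and separate imputation then differ only on the set $A$ of sampled nonrespondents above the largest small respondent and below every large respondent. This set consists of two runs of nonrespondents, so $|A|=O_p(1)$.

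The small members of $A$ have $a_j=o_p(\sqrt n)$ by Lemma S.2(d). Given which units are large, their sizes are independent with the law of $x$ given $x>t_N$. For fixed $r$, the $r$ smallest of them are at most the maximum of the first $r$. That maximum is $o_p(N/\sqrt n)$, by assumption in case (A) and because $N/\sqrt n\to\infty$ in case (B). Hence $\sum_Aa_j=o_p(\sqrt n)$. A constant multiple of this sum bounds both $\|c-c'-c''\|$ and $|B(a)-B'-B''|$.

Respondents contribute nothing to $B''$, so Lemma S.1(i) gives $|B''|\le[R]_{(t_N,\infty)}\|c''\|$. Part (a) and Lemma S.2(c) then give
$$n^{-1/2}|B(a)|\le o_p(1)+[R]_{(t_N,\infty)}O_p(\Lambda_N).$$
This settles case (A). In case (B), apply the bound with a larger cutoff $K$. Doing so leaves $B(a)$ unchanged and does not increase $\Lambda_N$, and the $O_p$ bound is uniform in $K$. Let $K\to\infty$. ∎

Lemma 1 follows from (S.2) and Lemma S.3.

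## S.2 Proof of Theorem 1

*A lower bound.* Suppose that $\sigma(x)\ge\sigma_0>0$ for $x>t_N$. By uniform square integrability, there is $\theta_0>0$ such that every large unit satisfies $|E(e^{\mathrm i\theta u_j}\mid\mathcal G_N)|\le e^{-\sigma_0^2\theta^2/4}$ for $|\theta|\le\theta_0$. Let $\mathcal O_N$ be generated by $\mathcal G_N$ and all ratios except those of the large nonrespondents. Consider a variable
$$Y=Y_0-n^{1/2}N^{-1}\sum_{j\text{ large}}(1-\delta_j)x_ju_j,$$
where $Y_0$ is $\mathcal O_N$-measurable. The variable $W_N$ has this form, and so does the normalized error of any estimator.

On $\{\Lambda_N>0\}$, for every $\tau>0$,
$$1-e^{-\sigma_0^2\theta_0^2/4}\le1-\big|E(e^{\mathrm i\theta_0Y/\Lambda_N}\mid\mathcal O_N)\big|\le\theta_0\tau+2P(|Y|\ge\tau\Lambda_N\mid\mathcal O_N).$$
So for a small enough constant $\tau>0$,
$$P(|Y|\ge\tau\Lambda_N\mid\mathcal O_N)\ge\tau .\tag{S.3}$$
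This is trivial on $\{\Lambda_N=0\}$. In particular, $P(|Y|\ge\tau M)\ge\tau P(\Lambda_N\ge M)$ for all $M>0$.

*Case (A).* Here $V_t=V_y<\infty$. A sum of $N$ independent copies of a variable $Y_N\ge0$ tends to zero in probability if and only if $NE\min(1,Y_N)\to0$, as its Laplace transform shows. Thus $\Lambda_N=o_p(1)$ if and only if
$$NE\big[(1-\delta)\min(1,nx^2/N^2)1\{x>t_N\}\big]\to0 .$$
If $f=0$, removing the indicator adds at most $E[f_Nx^21\{x\le t_N\}]$, which tends to zero by (S.1). If $f>0$, then (S.1) forces $Ex^2<\infty$, so the display and (L) both hold. In either case, (L) is equivalent to $\Lambda_N=o_p(1)$. Part (a) now follows from Lemma S.3.

For (b), suppose that $\Delta_N\to\mathcal N(0,V_y)$. Then (S.3) with $Y=\Delta_N$ gives $\Lambda_N=O_p(1)$. By Lemma S.3,
$$Ee^{\mathrm i\theta\Delta_N}=e^{-\theta^2V_y/2}Ee^{\mathrm i\theta W_N}+o(1).$$
Hence $W_N=o_p(1)$. Now (S.3) with $Y=W_N$ gives $\Lambda_N=o_p(1)$, which is (L). Since (L) can fail in case (A) only when $f=0$, this proves (b).

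*Case (B).* Here $f>0$, and almost surely
$$\Lambda_N^2\to L_t:=fE[(1-\delta)x^21\{x>t\}]\in[0,\infty].$$
Under (L), $L_t\to0$ as $t\to\infty$. For $x>t$ we have $q=1/f$, and always $h\le C(1-\pi)$. Therefore $0\le V_y-V_t\le CL_t$. By Lemma S.3,
$$\limsup_N|Ee^{\mathrm i\theta\Delta_N}-e^{-\theta^2V_t/2}|\le C|\theta|L_t^{1/2}.$$
The variable $\Delta_N$ does not depend on the cutoff, so letting $t\to\infty$ proves (a).

If (L) fails, raise $t$ until $\sigma$ is bounded away from zero above it. Then $\Lambda_N\to\infty$, and (S.3) shows that $\Delta_N$ is not bounded in probability. ∎

## S.3 Proof of Theorem 2

Relabel the population so that $x_1>x_2>\cdots$. We use two standard consequences of regular variation (Resnick, 2007). First, $(x_j/\xi_N)_{j\ge1}$ converges to $(\Gamma_j^{-1/\alpha})_{j\ge1}$ in finite-dimensional distributions. Second, by Karamata's theorem,
$$N\xi_N^{-2}E[x^21\{x\le\eta\xi_N\}]\to\alpha\eta^{2-\alpha}/(2-\alpha).$$
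Together they give $\sum_jx_j^2=O_p(\xi_N^2)$, so that $\Lambda_N=O_p(\gamma_N)$. They also give
$$\lim_{r\to\infty}\limsup_NP\Big(\xi_N^{-2}\sum_{j>r}x_j^2>\eta\Big)=0\quad\text{for each }\eta>0.\tag{S.4}$$

Lemma S.1(ii) applies, with the same proof, to the limiting population. Given the $\Gamma_j$, the sum of the terms $r<j\le r'$ of (2) therefore has second moment at most $C\sum_{j>r}\Gamma_j^{-2/\alpha}$. This tends to zero almost surely as $r\to\infty$, so the series converges in probability.

On $\{\tilde\delta_1=0\}$, the ratio $\tilde R_1$ enters (2) only through $-\Gamma_1^{-1/\alpha}\tilde R_1$. Conditioning on all other variables gives
$$EW_\infty^2\ge(1-\pi_\infty)\operatorname{var}(\tilde R_1)\,E\Gamma_1^{-2/\alpha}=\infty .$$

Suppose that $\liminf\gamma_N>0$. Since $Ex^2=\infty$, Assumption 2(ii) forces $t_N<\infty$ and then $t_N=o(N/\sqrt n)=o(\xi_N)$. So any fixed number of leading units are large with probability tending to one. When some large unit responds,
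$$W_N/\gamma_N=\sum_{j\text{ large}}(1-\delta_j)(x_j/\xi_N)(u_{j(1)}-u_j),$$
where the donors are chosen among the large units.

The triples $(x_j/\xi_N,\delta_j,u_j)$ converge in finite-dimensional distributions to $(\Gamma_j^{-1/\alpha},\tilde\delta_j,\tilde R_j-E\tilde R_j)$. The donors of the first $r$ units are determined by the units up to the first respondent of rank greater than $r$. That rank is bounded in probability, and ties have probability zero in the limit. Hence the sum of the first $r$ terms converges in distribution to the corresponding partial sum of (2).

By Lemma S.1(ii), the sum of the remaining terms has second moment at most $C\xi_N^{-2}\sum_{j>r}x_j^2$ given $\mathcal X_N$. With (S.4), this yields $W_N/\gamma_N\to W_\infty$ in distribution.

If $\gamma_N\to\infty$, divide the expansion in Lemma S.3(c) by $\gamma_N$ to obtain (b). If $\gamma_N\to\gamma<\infty$, then $f=0$, because $\xi_N/\sqrt N\to\infty$. We are then in case (A), so $V_t=V_y$. Also $W_N\to\gamma W_\infty$; for $\gamma=0$ this follows from $W_N=O_p(\Lambda_N)$. Since $W_N$ is $\mathcal H_N$-measurable, Lemma S.3(b) gives joint convergence of $(G_N,W_N)$ to independent limits. This proves (a). ∎

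## S.4 Proof of Theorem 3

We use the Mallows distance $d_2$, the least $L^2$ distance between variables with two given laws, in the manner of Bickel and Freedman (1981). Let $\rho_i=d_2(\widehat Q_i,Q_{x_i})$. Then $|\widehat R_i-R(x_i)|\le\rho_i$ and $|\widehat\sigma_i-\sigma_i|\le\rho_i$. Also $E(\rho_i^2\mid\mathcal G_N)\le C$.

*Step 1: the estimated laws.* We show that
$$\sum_{i\in S'}a_i^2\rho_i^2=o_p(n),\qquad\sum_{i\in S}c_i^2\rho_i^2=o_p\{n(1+\Lambda_N)^2\}.\tag{S.5}$$
By Assumption 3(ii), the limits in Assumption 4(i) also hold in $d_2$. Fix $\eta>0$. Compactness of $[0,\infty]$ gives points $0=v_0<v_1<\dots<v_r<v_{r+1}=\infty$ such that $Q_x$ varies by at most $\eta$ on each interval $(v_l,v_{l+1})$.

Call a block *good* if all units attached to it lie in one such interval. At most $r$ blocks are bad. In a good block, couple the reported ratios with independent draws from one fixed law of that interval. The empirical law of a sample converges to a square-integrable parent law in mean square $d_2$ distance. So, uniformly over the units of good blocks,
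$$E(\rho_i^2\mid\mathcal G_N)\le6\eta^2+o(1).$$

Choose $K>v_r$ with $P(v_r<x\le K)>0$ or $P(x>K)=0$. In case (B), also take $K\ge t$, and use $K$ as the cutoff when treating the bad blocks. If $P(v_r<x\le K)>0$, then Lemma S.2(a), (b) and Cauchy–Schwarz show that the number of sampled respondents in $(v_r,K]$ is at least a positive multiple of $n$, with probability tending to one. This exceeds $2k$. In either case, all bad blocks lie in $(0,K]$ with probability tending to one.

The bad blocks contain at most $(2kr)^{1/2}(\sum_i|C_i|^2)^{1/2}=o_p(n)$ sampled units. By Lemmas S.2(d) and S.3(c), the sum of $a_i^2+c_i^2$ over these units is $o_p(n)$. For the good blocks, use $\sum_{S'}a_i^2=O_p(n)$ and $\|c\|^2=O_p\{n(1+\Lambda_N)^2\}$. Conditional Markov's inequality, followed by $\eta\to0$, gives (S.5).

*Step 2: the Gaussian term.* Put $v_N=V^m+n^{-1}\sum_{i\notin S}c_i^2\sigma_i^2$. By Assumption 4(ii), $\widehat v^{1/2}$ is a seminorm of $(\widehat R_i,\widehat\sigma_i)_{i\in S}$. Replacing these estimates by the true values changes it by at most $C(n^{-1}\sum_{S'}a_i^2\rho_i^2)^{1/2}=o_p(1)$. After the replacement, its square minus $v_N$ equals
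$$\widehat V(m)-V^m+\frac{f_N}N\sum_{i\text{ small}}(I_iw_i-1)x_i^2\sigma_i^2 .$$
The part of the last term with $x_i\le K$ is $o_p(1)$, by Lemma S.2(a) and the law of large numbers. The mean absolute value of the rest is uniformly small for large $K$, by (S.1). Thus $\widehat v^{1/2}-v_N^{1/2}=o_p(1)$.

*Step 3: parts (a) and (b).* Let $\Delta_N^\circ=v_N^{1/2}Z+n^{-1/2}\sum_Sc_iu_i$. Couple its centered summands independently with those of $\Delta_N^*$. The squared $d_2$ distance between the bootstrap law and the law of $\Delta_N^\circ$ given $\mathcal G_N$ is then at most
$$(\widehat v^{1/2}-v_N^{1/2})^2+n^{-1}\sum_Sc_i^2\rho_i^2=o_p\{(1+\Lambda_N)^2\}.\tag{S.6}$$

Let $\mathcal L_N$ be the law of $(V_t^{1/2}Z+W_N)/(1+\Lambda_N)$ given $(x_i,z_i,\delta_i)_{i\le N}$. It is unchanged by further conditioning on the sample. In $\Delta_N^\circ$, replace $c$ by $c'+c''$ using Lemma S.3(c). By Lemma S.3(b) and Lindeberg's theorem, $v_N^{1/2}Z+n^{-1/2}\sum_{S'}c_i'u_i$ is asymptotically $\mathcal N(0,V_t)$ given $\mathcal G_N$. It is conditionally independent of $W_N$.

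The bootstrap law of $\Delta_N^*/(1+\Lambda_N)$ is therefore within $o_p(1)$ of $\mathcal L_N$ in bounded Lipschitz distance. By Lemma S.3(b), (c), so is the conditional law of $\Delta_N/(1+\Lambda_N)$. This proves (a).

Under (L), $\Lambda_N=O_p(1)$. Since $\widehat V_y$ is the bootstrap variance, (S.6) and Lemma S.3 give
$$\widehat V_y=V^m+n^{-1}\sum_{i=1}^Nc_i^2\sigma_i^2+o_p(1)=V_t+n^{-1}\sum_ic_i''^2\sigma_i^2+o_p(1).$$
The last sum, divided by $n$, is $O_p(\Lambda_N^2)$ uniformly in the cutoff. It vanishes in case (A). In case (B), let $t\to\infty$ as in Section S.2. This proves (b).

*Step 4: part (c).* Let $\mathcal Q(\cdot,\ell)$ be the supremum of the masses that a law gives to closed intervals of length $\ell$. We claim that for each $\eta>0$ there is $\ell>0$ with
$$\limsup_NP\{\mathcal Q(\mathcal L_N,\ell)>\eta\}\le\eta .\tag{S.7}$$
If $\Lambda_N=O_p(1)$ and $V_t>0$, the Gaussian component gives (S.7). This covers (L) with $V_y>0$, after raising $t$ in case (B).

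Under the tail conditions of Theorem 2 we have $V_y>0$, and we may pass to a subsequence along which $\gamma_N$ converges in $[0,\infty]$. A finite limit has just been covered. For $\gamma_N\to\infty$ we use the Kolmogorov–Rogozin inequality (Rogozin, 1961): for independent $Y_j$,
$$\mathcal Q\Big(\sum_jY_j,\ell\Big)\le C\Big[\sum_j\{1-\mathcal Q(Y_j,\ell)\}\Big]^{-1/2}.$$
Since $Q_\infty$ is nondegenerate, there is $\ell_0>0$ with $\mathcal Q(Q_x,\ell_0)\le1-\ell_0$ for all large $x$. Fix $r$. The coefficients of the $r$ largest nonrespondents in $W_N/(1+\Lambda_N)$ have absolute values $\gamma_Nx_j/\{\xi_N(1+\Lambda_N)\}$. For a small enough $\ell_1>0$, they all exceed $\ell_1$ with limiting probability at least $1-\eta$. On that event, $\mathcal Q(\mathcal L_N,\ell_0\ell_1)\le C(r\ell_0)^{-1/2}$. Taking $r$ large gives (S.7).

Let $F_N^*$ and $F_N$ be the conditional distribution functions of $\Delta_N^*$ and $\Delta_N$ in part (a). Step 3 and (S.7) imply that $\sup|F_N^*-F_N|$ and the largest jump of $F_N$ are both $o_p(1)$. Hence $F_N^*(\Delta_N)$ and $F_N^*(\Delta_N-)$ are asymptotically uniform on $(0,1)$. This proves (c). ∎

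## S.5 Proofs for Section 4

*Example 2.* We work on the event, of probability tending to one, that each of the four groups defined by label and size interval has at least $n$ units. Given the coin and the labels, $\widehat T_{y,I}$ is twice the NNRI estimator from a stratified sample of the selected subpopulation. Twice the total of that subpopulation differs from $T_y$ by $O_p(\sqrt N)=o_p(N/\sqrt n)$.

Within each size interval, $m$ has variance $1/48$ and $y$ has variance $13/48$. Both allocations multiply these by $4/3$. Thus $V^m=1/36$, and the complete-data limit is $\mathcal N(0,13/36)$ for either outcome of the coin.

Now apply Theorem 1 to the subpopulation. On $(2,3)$ we have $x^2\sigma^2(x)=1/4$ and $h=7/4$, while $\bar q$ is $3/2$ or $1/2$ according to the coin. Imputation therefore adds $7/48$ or $7/16$ to the variance, which gives the stated mixture.

It remains to bound $H_N$. Let $N_1,N_2$ be the sizes of the two sampled strata and $n_1,n_2$ the allocations. A possible sample has design probability
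$$\frac12\prod_l\binom{N_l}{n_l}^{-1}\le\prod_l(n_l/N_l)^{n_l}.$$
The inclusion probabilities are at most $1/2$ and sum to $n$. So the Poisson probability of that sample is at least $e^{-2n}\prod_l\{n_l/(2N_l)\}^{n_l}$. Hence $H_N\le(2+\log2)n$.

*The statement after Example 2.* In that setting $|S|=n$, the $a_j$ are bounded, and $R$ has bounded variation. Lemma S.1(ii) gives $\max_ib_i(a)=O_p(n^{1/4})$. Since the cells are disjoint, $|B(a)|\le C\max_ib_i(a)$. Also $\max_i|c_i|=O_p(n^{1/4})$ and $\|c\|=O_p(\sqrt n)$. The Lindeberg argument of Lemma S.3(b), applied to (S.2), gives the normal limit.

*Example 3.* Let $\chi_l(x)=\cos(\omega_lx)$ have period $2^{-l}$, for $l\ge1$. On $[1,2]$, let the nonrespondents have subdensity $\phi_0$ and let $R_i=R(x_i)$, where
$$x\phi_0(x)=\frac1{10}\Big\{2+\sum_ll^{-2}\chi_l(x)\Big\},\qquad R(x)=\frac12+\eta\sum_l2^{-l/p}\chi_l(x).$$
Let the respondents have the constant subdensity $\phi_1=1-\int\phi_0$. For small $\eta>0$, the Weierstrass function $R$ takes values in $[0,1]$ and is Hölder of order $1/p$. In a census, $\Delta_N=N^{-1/2}B(a)$ with $a_j=x_j$.

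First let the population size be Poisson with mean $N$, and put $\nu=N\phi_1$. Extend $R$ periodically and the respondent process to the whole line. As in Step 4 of Lemma S.2, this changes $EB(a)$ by $O(1)$. The displacement from a recipient to its donor then has density $\nu e^{-2\nu|v|}$. Convolution with this density multiplies $\chi_l$ by $4\nu^2/(4\nu^2+\omega_l^2)$. By orthogonality,
$$EB(a)=-\frac{\eta N}{20}\sum_ll^{-2}2^{-l/p}\frac{\omega_l^2}{\omega_l^2+4\nu^2}+O(1).$$
A single term with $2^l\asymp N$ shows that $-EB(a)$ is at least a positive multiple of $N^{1-1/p}/\log^2N$. The Poincaré inequality gives $\operatorname{var}B(a)=O(N)$.

Returning to exactly $N$ units alters $O_p(\sqrt N)$ cells, and the largest cell has $O_p(\log N)$ units. Since $1-1/p>1/2$, it follows that $\Delta_N\to-\infty$ in probability. ∎
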